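# Learning Overspecified Mixed Linear Regression with Many Components in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed Linear Regression (MLR) is a basic model for heterogeneous data and is usually fitted by Expectation-Maximization (EM). With three or more true components, the guarantees for EM assume a starting point near the truth. For a general mixture of $k$ components, the best known way to find such a point takes time quasi-polynomial in $k$, even without noise. We give a polynomial-time algorithm for Gaussian covariates.

In Theorem 4.1, for an arbitrary mixing distribution and noise level $\sigma$, we locate every component of weight at least $w$ to accuracy $\epsilon$ from $d\,w^{-\mathcal O(1+\sigma/\epsilon)}$ samples, up to logarithmic factors. The running time is polynomial in the sample size. In Theorem 4.3, we recover all parameters in polynomial time at every constant signal-to-noise ratio (SNR) $\eta$. Without noise, one EM iteration from our initialization is exact. In Theorem 4.4, we estimate the density of every mixture with at most $k$ components in polynomial time, with no condition on separation or weights. Theorem 4.5 shows that our exponent $\mathcal O(1+1/\eta)$ is optimal up to a factor $\log(1/\eta)$, even for estimators with unlimited computation.

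## 1 Introduction

In MLR, each response comes from one of several unknown linear models, and the label of that model is not observed. The number of components is rarely known, so the fitted model is often overspecified. Luo and Hashemi (2025) determined the behavior of EM when two symmetric components are fitted to one. They left open the final accuracy, time complexity and sample complexity for multiple components, where neither separation nor a good initialization can be assumed.

Behind that problem lies a more basic one: can any algorithm learn a general mixture of $k$ linear regressions in time polynomial in $k$? This paper shows that the answer is yes, and nearly determines how the exponent depends on the noise.

### 1.1 Related Work

For two symmetric components, EM has been analyzed locally (Balakrishnan et al., 2017) and across all SNR regimes (Kwon et al., 2021). For many components, Kwon and Caramanis (2020) proved convergence at SNR $\tilde\Omega(k)$ from a start whose error is a small fraction of the separation. Zhou et al. (2025) proved global convergence of overspecified gradient EM for well-separated Gaussian mixtures. They initialize at data points, which has no analogue in MLR.

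Low-order tensor methods (Chaganty and Liang, 2013; Yi et al., 2016) require linearly independent regressors, and their cost depends on a condition number. Without that assumption, the dependence on $k$ in the noiseless problem has improved as follows.

| Work | Dependence of the running time on $k$ |
|---|---|
| Li and Liang (2018) | $\exp(\tilde{\mathcal O}(k^2))$ |
| Chen, Li and Song (2020) | $\exp(\tilde{\mathcal O}(\sqrt k))$ |
| Diakonikolas and Kane (2020) | $\exp(\operatorname{polylog}k)$ |
| Theorem 4.3 | $\operatorname{poly}(k)$ |

The closest work is Diakonikolas and Kane (2024). It gives polynomial-time density estimation when the regressors have norm $\mathcal O(\sigma)$, but does not cover high SNR or recover the regressors. To our knowledge, no polynomial-time algorithm was known for either task in general.

We build on four earlier ideas:

- Approaching a regressor through Fourier statistics of the residual is due to Chen, Li and Song (2020).
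- Compressing a moment tensor one mode at a time is due to Liu and Li (2022), and was developed by Diakonikolas and Kane (2024).
- Isolating a component by a product of random linear forms is due to Barak et al. (2015).
- Our lower bound adapts the moment-matching approach of Regev and Vijayaraghavan (2017).

### 1.2 Technical Overview

Section 2 sets up the model. Section 3 develops the population level tools, and Section 4 gives the algorithm and the finite-sample theorems. Section 5 discusses extensions. Complete proofs are in the Appendices. Our contributions are the following.

- We construct a map that sends all regressors into the unit ball and magnifies any chosen scale, including scales below the noise level. Its even moments have rank-one unbiased estimators whose variance does not depend on the dimension (Fact 3.1, Identity 3.2).
- We recover every heavy direction near the unit sphere from compressed moments that are accurate only in operator norm. No separation and no bound on the number of components is needed (Propositions 3.3 and 4.2).
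- We combine these into a procedure that halves the distance to all heavy components at once. This yields polynomial-time parameter and density estimation, with a nearly optimal exponent (Theorems 4.1 and 4.3–4.5).

## 2 Problem Setup

We observe independent copies of $(x,y)$, where
$$y=\langle\theta,x\rangle+\varepsilon,\qquad x\sim\mathcal N(0,I_d),\quad \theta\sim\mu,\quad \varepsilon\sim\mathcal N(0,\sigma^2),$$
and $x,\theta,\varepsilon$ are independent. The noise level $\sigma\ge0$ is known and the probability measure $\mu$ on $\mathbb R^d$ is unknown.

We call the model a $k$MLR if $\mu=\sum_{j=1}^m\pi_j^*\delta_{\theta_j^*}$ with $m\le k$. The true number $m$ is not given, so $k$ may be overspecified. If the $\theta_j^*$ are at mutual distance at least $\Delta$, the SNR is $\eta:=\Delta/\sigma$.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. We write $\|\cdot\|_F$ for the Frobenius norm and $B(\theta,r)$ for a closed ball. Pairings and transposes involve no complex conjugation. The letter $C$ denotes absolute constants that may change from line to line. We fix
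$$\beta=1/250,\qquad \gamma=\beta^2/1000,\qquad c=\gamma/10 .$$
Throughout, $w\in(0,1/2]$ and $\delta\in(0,1)$. Time is counted in real arithmetic. Elementary functions and Gaussian draws have unit cost, and symmetric eigendecomposition has polynomial cost.

### 2.1 EM Updates

The E-step gives a sample responsibilities proportional to $\pi_j\exp(-(y-\langle\theta_j,x\rangle)^2/2\sigma^2)$. When $\sigma=0$, it assigns the sample to the component with the smallest absolute residual. The M-step sets $\pi_j$ to the mean responsibility and $\theta_j$ to the weighted least squares solution. Population EM replaces sample means by expectations.

### 2.2 Auxiliary Quantities

Fix an *anchor* $\xi\in\mathbb R^d$ and a *scale* $\rho>0$. With $M_0$ the absolute constant of Fact 3.1, set
$$M=\max\{M_0,\lceil\sigma/\rho\rceil\},\qquad \tau=M\rho\ge\sigma .$$
Let $U_{M-1}$ be the Chebyshev polynomial defined by $U_{M-1}(\cos\varphi)=\sin(M\varphi)/\sin\varphi$. Then $P(X):=X\,U_{M-1}(\sqrt X)^2$ is a polynomial of degree $M$ with no constant term. Define the *window* $F$ and the map $\psi$ by
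$$F(v)=M^{-2}P\big(e^{-\|v\|^2/\tau^2}\big),\qquad \psi(v)=\sqrt{F(v)}\;v/\rho .$$
For $\theta\sim\mu$, put
$$\Psi=\psi(\theta-\xi),\qquad T_s=\mathbb E\big[\Psi^{\otimes s}(\Psi^{\otimes s})^\top\big]\in\mathbb R^{d^s\times d^s}.$$

## 3 Population Level Analysis

In this section, we express the moments $T_s$ as expectations over the data, and show how they reveal the directions of the components.

**Fact 3.1 (Shape of the Window).** There is an absolute constant $M_0$ for which the following hold.

(i) $0\le F(v)\le\min\{1,\rho^2/\|v\|^2\}$. In particular $\|\psi(v)\|\le1$.

(ii) $F(v)\ge1/2$ for $\|v\|\le\rho$, and $\big|\|\psi(v)\|-\sin(\|v\|/\rho)\big|\le\gamma/2$ for $\|v\|\le2\rho$.

(iii) $\|\nabla F\|\le2/\rho$.

To estimate the moments, write $P(X)^s=\sum_{a=s}^{sM}p_{s,a}X^a$. For integers $s\ge1$ and $0\le j\le2s$, define
$$f_{s,j}(t)=M^{j-2s}\sum_{a=s}^{sM}p_{s,a}\,e^{a\sigma^2/\tau^2}(2a)^{-j/2}\cos\Big(\frac{\sqrt{2a}}{\tau}\,t-\frac{j\pi}2\Big).$$

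**Identity 3.2 (Windowed Moments).** Let $\tilde y=y-\langle\xi,x\rangle$ and $z=x+\mathrm ix'$, where $x'\sim\mathcal N(0,I_d)$ is drawn independently. Then
$$\mathbb E\big[f_{s,j}(\tilde y)\,z^{\otimes j}\big]=\mathbb E\Big[F(\theta-\xi)^s\Big(\frac{\theta-\xi}{\rho}\Big)^{\otimes j}\Big].$$
For $j=2s$ the right side is $T_s$. Moreover $|f_{s,j}|\le17^{Ms}$, and every real tensor $A$ of order $j$ satisfies
$$\mathbb E\big|\langle A,f_{s,j}(\tilde y)z^{\otimes j}\rangle\big|^2\le17^{2Ms}\|A\|^2 .$$

*Remark.* The variance bound has no factorial in $s$ and does not depend on $d$ or $\mu$. A linear functional of a moment of order $\mathcal O(\log(1/w))$ can therefore be estimated from $w^{-\mathcal O(M)}$ samples, however distant the other components are.

**Proposition 3.3 (Recovering a Direction).** Let $\ell$ be the least even integer with $\omega:=e^{-\gamma\ell}\le w/100$. Suppose a unit vector $u$ satisfies $\mathbb P(\langle\Psi,u\rangle\ge1-\gamma)\ge w$. Let $\hat T_\ell,\hat T_{\ell+1}$ be symmetric matrices with
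$$\|\hat T_s-T_s\|\le\omega^{100}\quad(s=\ell,\ell+1),\qquad \|\hat T_\ell\|_F\le2 .$$
Draw independent $g_1,\dots,g_\ell\sim\mathcal N(0,\gamma^2I_d)$, and form
$$b=\hat T_\ell(g_1\otimes\cdots\otimes g_\ell),\qquad \hat H=(b\otimes I_d)^\top\hat T_{\ell+1}(b\otimes I_d).$$
With probability at least $w^C$, a top unit eigenvector $\hat u$ of $\hat H$ satisfies $\min_\pm\|\pm\hat u-u\|\le1/40$.

These three statements are proved in Appendix A.

## 4 Finite-Sample Level Analysis

In this section, we give the algorithm and bound its accuracy, time complexity and sample complexity.

**Main Theorem 4.1 (Localization for an Arbitrary Mixture).** Let $0<\epsilon\le R$ and $J=\lceil\log_2(2R/\epsilon)\rceil$. There is an algorithm that uses at most
$$n=d\,J^2\,\delta^{-1}\,w^{-C(1+\sigma/\epsilon)}$$
samples and $\operatorname{poly}(n)$ time, and returns a finite set $S\subset\mathbb R^d$. For every $\mu$, with probability at least $1-\delta$:

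(i) every $\theta^*\in B(0,R)$ with $\mu(B(\theta^*,c\epsilon))\ge w$ lies within $\epsilon$ of $S$;

(ii) the balls $B(\xi,2\epsilon/5)$, $\xi\in S$, are disjoint, and each has $\mu$-mass at least $w^2/64$.

*Remark.* The number of components does not appear, and $\mu$ may have a continuous part. For a $k$MLR, part (ii) gives $|S|\le m$. The proof is in Appendix B.

**Intuitive Explanation of Theorem 4.1.** A regressor at distance $\pi\rho/2$ from the anchor is sent almost to the unit sphere, and no regressor is sent outside it. Moments of order $\mathcal O(\log(1/w))$ can then determine its direction up to a small constant angle. This is enough to halve the distance to it, after which we move the anchor and shrink the scale.

**Algorithm.** Start from $S=\{0\}$. For $r=2^J\epsilon,\dots,4\epsilon,2\epsilon$, perform the following steps, using fresh samples for every estimate.

1. *Propose.* Every point of $S$ is a candidate. For each anchor $\xi\in S$ and each length $a=(1+i\gamma)r/20\le r$, $i=0,1,\dots$, take the scale $\rho=2a/\pi$. Compute $\hat T_\ell,\hat T_{\ell+1}$ by Proposition 4.2 below. Repeat the trial of Proposition 3.3 $\lceil w^{-C}\log(2J/\delta)\rceil$ times, each time adding the candidates $\xi\pm a\hat u$.
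2. *Test.* Take $\rho=r/10$ and $s=\lceil\log_2(8/w)\rceil$. For each candidate $\xi'$, estimate $\mathbb E F(\theta-\xi')^s$ to within $w2^{-s}/8$ by Identity 3.2. Accept $\xi'$ if the estimate is at least $w2^{-s}/2$.
3. *Prune.* Replace $S$ by a maximal set of accepted candidates at mutual distance greater than $2r/5$. Stop with failure if $|S|>64/w^2$.

**Proof Sketch of Theorem 4.1.** Suppose a heavy point is within $r$ of $S$. The first step proposes a candidate within $r/20$ of it, and the second step accepts that candidate. Every accepted candidate has substantial mass nearby, so the third step leaves a short list. That list has a point within $r/20+2r/5<r/2$ of the heavy point.

It remains to compute with $T_s$, which has $d^{2s}$ entries. Fix an integer $K$ and put $\bar\Phi_1=I_d$. For $s=1,\dots,L$, let $\hat A_s$ be the mean, over a fresh batch, of
$$\operatorname{Re}\big[f_{s,2s}(\tilde y)\,(\bar\Phi_sz^{\otimes s})(\bar\Phi_sz^{\otimes s})^\top\big].$$
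Let the rows of $V_s$ be orthonormal eigenvectors for the $K$ largest eigenvalues of $\hat A_s$, or all eigenvectors if there are fewer than $K$. Define
$$\Phi_s=V_s\bar\Phi_s,\qquad \bar\Phi_{s+1}=\Phi_s\otimes\Phi_1,\qquad \Pi_s=\Phi_s^\top\Phi_s,\qquad \hat T_s=\bar\Phi_s^\top\hat A_s\bar\Phi_s .$$
Only $\hat A_s$ and $V_s$ are stored. For a random vector $Y$, define the seminorm $[Y]=\sup_{\|a\|=1}(\mathbb E\langle a,Y\rangle^2)^{1/2}$.

**Proposition 4.2 (Statistical Error of Compressed Moments).** Let $\zeta=(3/K)^{1/4}$. Given $CdL^2K^617^{2ML}/\delta$ samples, with probability at least $1-\delta$, all $s\le L$ satisfy
$$[(I-\Pi_s)\Psi^{\otimes s}]\le2s\zeta,\qquad \|\hat T_s-T_s\|\le5s\zeta,$$
and $\|\hat T_s\|_F\le2$ if $s\ge2$. The construction takes time polynomial in the sample size. So does applying $\Phi_s$ to a product vector, and so does one trial of Proposition 3.3 when $L=\ell+1$.

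We now specialize to finite mixtures.

**Main Theorem 4.3 (Parameter Recovery).** Consider a $k$MLR with weights at least $w$, norms at most $R$ and separation at least $\Delta\le R$, where $w,R,\Delta$ are given. There are algorithms using at most $n$ samples and $\operatorname{poly}(n)$ time that, with probability at least $1-\delta$, determine $m$ and achieve the following up to relabeling.

(noisy) If $\sigma>0$ and $\epsilon\in(0,1)$, then $\|\hat\theta_j-\theta_j^*\|\le\epsilon\sigma$ and $|\hat\pi_j-\pi_j^*|\le\epsilon$ for all $j$, with
$$n=d\,\delta^{-1}w^{-C(1+1/\eta)}\Big(\epsilon^{-2}+\log^2\frac{2R}{\min\{\sigma,\Delta\}}\Big).$$

(noiseless) If $\sigma=0$, then one EM iteration from the output of Theorem 4.1 gives $\hat\theta_j=\theta_j^*$ for all $j$, with
$$n=d\,\delta^{-1}w^{-C}\log^2\frac{2dR}{\delta\Delta}.$$

*Remark.* For weights at least $1/\operatorname{poly}(k)$ and any constant $\eta>0$, the time is polynomial and the final accuracy is $\operatorname{poly}(k)\,\sigma\sqrt{d/n}$. The regressors may be linearly dependent, and $k$ may exceed $d$. The proof is in Appendix C.

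**Main Theorem 4.4 (Density Estimation without Separation).** Consider any $k$MLR with $\sigma>0$ and norms at most $R$, where $R\ge\sigma$. Let $p(y\mid x)$ be its conditional density, and let $\epsilon\in(0,1)$. There is an algorithm whose sample size and running time are polynomial in $d,k,1/\epsilon,1/\delta$ and $\log(2R/\sigma)$, and which returns a function $\hat p\ge0$ such that, with probability at least $1-\delta$,
$$\mathbb E_x\int|\hat p(y\mid x)-p(y\mid x)|\,dy\le\epsilon .$$
The function $\hat p$ can be evaluated in polynomial time.

**Theorem 4.5 (Lower Bound on the Exponent).** Let $0<\eta\le1/24$, $d\ge1$ and $k=\lfloor1/(2\eta)\rfloor^d$. There are two mixtures in $\mathbb R^d$, with $k$ and $k-1$ components, that have weights at least $1/(2k)$, norms at most $\sigma/2$ and SNR at least $\eta$, and satisfy the following. Any test that distinguishes them with both error probabilities at most $1/3$ needs
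$$n\ge k^{1/(C\eta\log(1/\eta))}$$
samples.

*Remark.* Theorems 4.3 and 4.5 show that the worst-case time and sample complexities of parameter recovery have the same exponent in $k$, up to a factor $\mathcal O(\log(1/\eta))$. Theorems 4.4 and 4.5 are proved in Appendices D and E.

## 5 Discussions on Extensions

### 5.1 Population EM without Separation

Consider a $k$MLR with $\sigma>0$, norms at most $R$ and weights at least $w$. Start population EM with uniform weights on a set $S$ satisfying Theorem 4.1. Update only the weights for $T$ iterations, and then run full EM. From iteration $T$ onward, the Kullback–Leibler divergence from the truth to the fit is at most
$$\frac{\epsilon^2}{2\sigma^2}+\frac{\log k}{T}.$$

To prove this, we follow Csiszár and Tusnády (1984). Let $\phi_\xi$ be the component densities, let $\pi^\circ$ be the best weights on $S$, and let $p_\circ,p_t$ be the mixtures with weights $\pi^\circ,\pi^t$. Optimality gives $\mathbb E[\phi_\xi/p_\circ]=1$ whenever $\pi^\circ_\xi>0$. Jensen's inequality then gives
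$$\sum_\xi\pi_\xi^\circ\log\frac{\pi_\xi^{t+1}}{\pi_\xi^t}=\sum_\xi\pi_\xi^\circ\log\mathbb E\Big[\frac{\phi_\xi}{p_\circ}\,\frac{p_\circ}{p_t}\Big]\ge\mathbb E\log\frac{p_\circ}{p_t}.$$
The left sides sum over $t$ to at most $\log|S|\le\log k$. By convexity of the divergence and Theorem 4.1(i), the divergence to $p_\circ$ is at most $\epsilon^2/(2\sigma^2)$. Since EM never decreases the likelihood, the bound follows.

### 5.2 Unknown and Unequal Noise Levels

Suppose each sample has its own noise level, with $(\theta,\sigma)$ drawn from an unknown measure $\mu$ on $\mathbb R^{d+1}$. Run the algorithm as if the noise were zero. Identity 3.2 then holds with $F$ evaluated at $(\theta-\xi,\sigma)$, and $\Psi$ becomes the first $d$ coordinates of $\psi(\theta-\xi,\sigma)$.

The proof of Theorem 4.1 is unchanged if its balls are taken in $\mathbb R^{d+1}$, centered at $(\theta^*,0)$ and $(\xi,0)$. Hence every component in $B(0,R)$ with weight at least $w$ and noise level at most $c\epsilon$ is located in polynomial time, whatever the other noise levels are.

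## 6 Conclusions

We showed that mixtures of many linear regressions with Gaussian covariates can be learned in polynomial time without knowing the number of components. Density estimation needs no separation, and parameter recovery needs only a constant SNR.

The results have three limitations. The absolute constants in the exponents are very large, so the algorithm is not practical as stated. The estimate in Theorem 4.4 is not itself an MLR. Finally, we supply an initialization for EM and do not prove that EM succeeds from a random start, which remains open.

# Appendices

## A Proofs for Results of Population Level Analysis

### A.1 Proof for the Shape of the Window (Fact 3.1)

We have $F(0)=1$. For $v\ne0$, let $\lambda=\|v\|^2/\tau^2$ and define $\varphi\in(0,\pi/2)$ by $\cos^2\varphi=e^{-\lambda}$. Then
$$\tan^2\varphi=e^\lambda-1\ge\lambda,\qquad F(v)=\frac{\sin^2(M\varphi)}{M^2\tan^2\varphi}.$$

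(i) The inequality $|\sin M\varphi|\le M\sin\varphi$ gives $F\le1$. Also $F\le1/(M^2\lambda)=\rho^2/\|v\|^2$.

(ii) Put $t=\|v\|/\rho$, so that $\lambda=t^2/M^2$. As $M\to\infty$, both $M\varphi/t$ and $M\tan\varphi/t$ tend to $1$ uniformly for $0<t\le2$. Hence $\sqrt F\to\sin(t)/t$ uniformly there. Since $\|\psi(v)\|=t\sqrt F$ and $\sin^2(1)>0.7$, both claims hold for $M\ge M_0$.

(iii) As a function of $\varphi$, $F$ is a trigonometric polynomial of degree $2M$ bounded by $1$. Bernstein's inequality gives $|\partial_\varphi F|\le2M$. Moreover $d\varphi/d\|v\|=\sqrt\lambda/(\tau\tan\varphi)\le1/\tau$. The product is at most $2/\rho$. ∎

### A.2 Proof for Windowed Moments (Identity 3.2)

Condition on $v=\theta-\xi$, so that $\tilde y=\langle v,x\rangle+\varepsilon$. For $h\in\mathbb R^d$ and real $t$, the Gaussian moment generating function gives
$$\mathbb E\,e^{\mathrm it\tilde y+\langle h,z\rangle}=e^{\mathrm it\langle h,v\rangle}\,e^{-t^2(\|v\|^2+\sigma^2)/2}.$$
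Differentiate $j$ times at $h=0$ and combine the results for $t$ and $-t$. This yields
$$\mathbb E\big[\cos(t\tilde y-j\pi/2)\,z^{\otimes j}\big]=t^j\,v^{\otimes j}\,e^{-t^2(\|v\|^2+\sigma^2)/2}.$$
Taking $t=\sqrt{2a}/\tau$ and summing over $a$, we obtain
$$\mathbb E\big[f_{s,j}(\tilde y)z^{\otimes j}\big]=M^{j-2s}P\big(e^{-\|v\|^2/\tau^2}\big)^s(v/\tau)^{\otimes j}=F(v)^s(v/\rho)^{\otimes j}.$$
Averaging over $v$ proves the identity.

By the recurrence $U_{i+1}(X)=2XU_i(X)-U_{i-1}(X)$, the absolute coefficients of $U_i$ sum to at most $(1+\sqrt2)^i$. Hence $\sum_a|p_{s,a}|\le6^{(M-1)s}$. Using $s\le a\le sM$, $\sigma\le\tau$ and $6e<17$, we get
$$|f_{s,j}|\le(17^M/6)^s(2s)^{-j/2}.$$

Finally, $\mathbb Ezz^\top=0$ and $\mathbb Ez\bar z^\top=2I$. Wick's formula gives
$$\mathbb E|\langle A,z^{\otimes j}\rangle|^2=2^jj!\,\|\operatorname{Sym}A\|^2\le4^s(2s)^j\|A\|^2 .$$
Multiplying by $\sup f_{s,j}^2$ proves the variance bound. ∎

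### A.3 Proof for Recovering a Direction (Proposition 3.3)

Note that $\omega\le1/200$, $\omega\ge w/C$ and $\ell\le C\log(1/w)$.

**Step 1: A shifted measure.** Let $\mathbb Q$ be the law under which the $g_i$ are independent $\mathcal N(u,\gamma^2I)$, and put $G=g_1\otimes\cdots\otimes g_\ell$. Then
$$\mathbb E_{\mathbb Q}G=u^{\otimes\ell},\qquad \mathbb E_{\mathbb Q}GG^\top=(uu^\top+\gamma^2I)^{\otimes\ell}\preceq\omega^{-1}I .$$
In particular $\mathbb E_{\mathbb Q}\|b\|^2\le\omega^{-1}\|\hat T_\ell\|_F^2\le4/\omega$.

For $v$ in the unit ball, write $v=v_uu+v_\perp$ with $v_\perp\perp u$, and set $q(v)=\langle b,v^{\otimes\ell}\rangle$. Define two subsets of the unit ball,
$$\mathcal G=\{v_u\ge1-\gamma\},\qquad \mathcal C=\{\|v_\perp\|\le\beta|v_u|\}.$$
On $\mathcal G$ we have $\|v_\perp\|^2\le2\gamma$. Hence $\mathcal G\subset\mathcal C$, and $\langle v,v'\rangle\ge1-4\gamma$ for $v,v'\in\mathcal G$. Below, $\Psi'$ is an independent copy of $\Psi$.

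**Step 2: Weight near $u$.** Let $Z=\mathbb E_\Psi[q(\Psi)\mathbf 1_{\mathcal G}(\Psi)]$. Because $\ell$ is even,
$$\mathbb E_{\mathbb Q}Z\ge\mathbb E\big[\langle\Psi',u\rangle^\ell\langle\Psi',\Psi\rangle^\ell\mathbf 1_{\mathcal G}(\Psi)\big]-\omega^{100}\ge w^2(1-5\gamma)^\ell-\omega^{100}\ge2\omega^8 .$$
Since $|Z|\le\|b\|$, the Paley–Zygmund inequality gives
$$\mathbb Q(Z\ge\omega^8)\ge\frac{(\mathbb E_{\mathbb Q}Z)^2}{4\,\mathbb E_{\mathbb Q}Z^2}\ge\frac{\omega^{17}}4 .$$

**Step 3: Weight outside the cone.** Let $v\notin\mathcal C$ and $\|v'\|\le1$. The symmetric part of $uv^\top$ has norm $(\|v\|+|v_u|)/2$, so
$$|\langle v',u\rangle\langle v',v\rangle|\le\frac{1+(1+\beta^2)^{-1/2}}2\le1-\frac{\beta^2}5=1-200\gamma .$$
Decompose
$$q(v)=\langle G,(\hat T_\ell-T_\ell)v^{\otimes\ell}\rangle+\mathbb E_{\Psi'}\Big[\langle\Psi',v\rangle^\ell\prod_i\langle g_i,\Psi'\rangle\Big].$$
The product has $L^2(\mathbb Q)$ norm at most $(|\langle u,\Psi'\rangle|+\gamma)^\ell$. Minkowski's inequality therefore gives
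$$\|q(v)\|_{L^2(\mathbb Q)}\le\omega^{99.5}+(1-199\gamma)^\ell\le\omega^{99}.$$
Thus $Y:=\mathbb E_\Psi[q(\Psi)^2\mathbf 1\{\Psi\notin\mathcal C\}]$ satisfies $\mathbb E_{\mathbb Q}Y\le\omega^{198}$.

**Step 4: The good event.** Let
$$\mathcal E=\{Z\ge\omega^8,\ Y\le\omega^{20},\ \|b\|^2\le\omega^{-80}\}.$$
Markov's inequality gives $\mathbb Q(\mathcal E)\ge\omega^{17}/4-\omega^{178}-4\omega^{79}\ge\omega^{18}$. Under the actual law $\mathbb P$ of the $g_i$, we have $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2=e^{\ell/\gamma^2}$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E)\ge\omega^{36}e^{-\ell/\gamma^2}\ge w^C .$$

**Step 5: The eigenvector.** Let $H=\mathbb E_\Psi[q(\Psi)^2\Psi\Psi^\top\mathbf 1_{\mathcal C}(\Psi)]$ and $h=u^\top Hu$. On $\mathcal E$,
$$\|\hat H-H\|\le\omega^{100}\|b\|^2+Y\le2\omega^{20},\qquad h\ge(1-\gamma)^2Z^2\ge\omega^{16}/2 .$$
The definition of $\mathcal C$ gives $\|H-huu^\top\|\le(2\beta+\beta^2)h$. Hence $\|\hat H-huu^\top\|\le3\beta h$, and the top eigenvalue of $\hat H$ is at least $(1-3\beta)h$.

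Projecting the eigenvector equation onto $u^\perp$ gives $\|\hat u_\perp\|\le3\beta/(1-3\beta)\le4\beta$. Therefore $\min_\pm\|\pm\hat u-u\|\le4\sqrt2\,\beta<1/40$. ∎

## B Proofs for Localization

### B.1 Proof for the Statistical Error of Compressed Moments (Proposition 4.2)

**Step 1: Sampling error.** By induction, $\Phi_s$ and $\bar\Phi_s$ have orthonormal rows. Given the earlier batches, $\hat A_s$ is unbiased for $A_s:=\bar\Phi_sT_s\bar\Phi_s^\top$. This matrix is positive semidefinite with trace at most $1$. Let each batch have $N=CdLK^617^{2ML}/\delta$ samples.

For $s\ge2$, the matrix $\hat A_s$ has at most $K^4$ entries. By Identity 3.2, each has variance at most $17^{2ML}/N$. Markov's inequality gives $\|\hat A_s-A_s\|_F\le1/K$ except with probability $\delta/L$.

For $s=1$, the summands are $f_{1,2}(\tilde y)(xx^\top-x'x'^\top)$. Their quadratic forms at a unit vector have subexponential norm at most $C17^M$. Bernstein's inequality on a $1/4$-net of the sphere, of size at most $9^d$, gives $\|\hat A_1-A_1\|\le1/K$ except with probability $\delta/L$.

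From now on, fix batches for which all these bounds hold.

**Step 2: One truncation.** Let $\bar\Pi_s=\bar\Phi_s^\top\bar\Phi_s$ and $D_s=(\bar\Pi_s-\Pi_s)\Psi^{\otimes s}$. If a unit vector $a$ is orthogonal to the rows of $V_s$, Weyl's inequality gives
$$a^\top A_sa\le\lambda_{K+1}(\hat A_s)+1/K\le\lambda_{K+1}(A_s)+2/K\le3/K .$$
So $\mathbb ED_sD_s^\top$ has norm at most $3/K$ and trace at most $1$.

Let $Y$ be any vector-valued function of $\Psi$ with $\|Y\|\le1$, and let primes denote independent copies. Bounding the operator norm by the Frobenius norm,
$$[D_s\otimes Y]^4\le\mathbb E\,\langle D_s,D_s'\rangle^2\langle Y,Y'\rangle^2\le\|\mathbb ED_sD_s^\top\|_F^2\le3/K=\zeta^4 .$$
The order of the tensor factors does not affect this bound.

**Step 3: All truncations.** We have $\Psi-\Pi_1\Psi=D_1$. For $j\ge2$, since $\bar\Pi_j=\Pi_{j-1}\otimes\Pi_1$,
$$(\Pi_{j-1}\Psi^{\otimes(j-1)})\otimes\Psi-\Pi_j\Psi^{\otimes j}=(\Pi_{j-1}\Psi^{\otimes(j-1)})\otimes D_1+D_j .$$
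Tensor the $j$-th identity with $\Psi^{\otimes(s-j)}$ and sum over $j\le s$. This writes $(I-\Pi_s)\Psi^{\otimes s}$ as a sum of $2s-1$ terms covered by Step 2, which proves the first bound.

The range of $\bar\Pi_s$ contains that of $\Pi_s$, so $[(I-\bar\Pi_s)\Psi^{\otimes s}]\le2s\zeta$ as well. Cauchy–Schwarz gives $\|(I-\bar\Pi_s)T_s\|\le2s\zeta$, and hence
$$\|\hat T_s-T_s\|\le\|\hat A_s-A_s\|+\|\bar\Pi_sT_s\bar\Pi_s-T_s\|\le1/K+4s\zeta\le5s\zeta .$$
For $s\ge2$, we also have $\|\hat T_s\|_F\le\|A_s\|_F+1/K\le2$.

**Step 4: Running time.** The recursion
$$\Phi_s(a_1\otimes\cdots\otimes a_s)=V_s\big(\Phi_{s-1}(a_1\otimes\cdots\otimes a_{s-1})\otimes\Phi_1a_s\big)$$
applies $\Phi_s$ or $\bar\Phi_s$ to a product vector in $\mathcal O(s(Kd+K^3))$ operations. This covers the construction of every $\hat A_s$.

For a trial of Proposition 3.3, compute $b_0=\Phi_\ell b=V_\ell\hat A_\ell\bar\Phi_\ell(g_1\otimes\cdots\otimes g_\ell)$, which has at most $K$ entries. Then $\hat H=(b_0\otimes\Phi_1)^\top\hat A_{\ell+1}(b_0\otimes\Phi_1)$. ∎

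### B.2 Proof for Localization (Theorem 4.1)

Call $\theta^*\in B(0,R)$ *heavy* if $\mu(B(\theta^*,c\epsilon))\ge w$. Fix a maximal family of heavy points whose $c\epsilon$-balls are disjoint, and call its members *targets*. There are at most $1/w$ targets, and every heavy point is within $2c\epsilon$ of one.

We show that if every target is within $r$ of $S$ before round $r$, then every target is within $0.45r$ of $S$ after it. The hypothesis holds in the first round because $2^J\epsilon\ge R$.

**Step 1: A close candidate is proposed.** Fix a target $\theta^*$ and $\xi\in S$ such that $v=\theta^*-\xi$ has $\|v\|\le r$. If $\|v\|\le r/20$, then $\xi$ is itself a candidate within $r/20$ of the target.

Otherwise, some length $a$ in the grid satisfies $(1-\gamma)\|v\|\le a\le\|v\|$. Let $\rho=2a/\pi$ and $u=v/\|v\|$. Every $v'\in B(v,c\epsilon)$ has $\|v'-v\|\le cr/2\le\gamma\|v\|$. So $\|v'\|/\rho$ is within $4\gamma$ of $\pi/2$, and the cosine between $v'$ and $u$ is at least $1-\gamma^2$. Fact 3.1(ii) gives
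$$\langle\psi(v'),u\rangle\ge(1-8\gamma^2-\gamma/2)(1-\gamma^2)\ge1-\gamma .$$
Hence $\mathbb P(\langle\Psi,u\rangle\ge1-\gamma)\ge w$.

Proposition 4.2 with $L=\ell+1$ and $K=\lceil w^{-C}\rceil$ supplies the accuracy that Proposition 3.3 requires. With the stated number of trials, one succeeds except with probability $\delta w/(3J)$. A successful trial gives a candidate within $a/40+\gamma\|v\|\le r/20$ of $\theta^*$.

**Step 2: The test.** If $\|\xi'-\theta^*\|\le r/20$, then $B(\theta^*,c\epsilon)\subset B(\xi',r/10)$. Fact 3.1(ii) gives $\mathbb EF(\theta-\xi')^s\ge w2^{-s}$, so $\xi'$ is accepted.

Conversely, Fact 3.1(i) shows that every accepted $\xi'$ satisfies
$$\tfrac38w2^{-s}\le\mathbb EF(\theta-\xi')^s\le\mu(B(\xi',r/5))+4^{-s}.$$
Since $w/16\le2^{-s}\le w/8$, we obtain $\mu(B(\xi',r/5))\ge w2^{-s}/4\ge w^2/64$.

**Step 3: Pruning.** The retained points have disjoint balls of radius $r/5$, so there are at most $64/w^2$ of them. By maximality, each target is within $r/20+2r/5=0.45r$ of a retained point. This completes the induction.

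The last round has $r=2\epsilon$, which gives (ii). It also gives (i), because $0.9\epsilon+2c\epsilon\le\epsilon$.

**Step 4: Cost.** Every scale used is at least $\epsilon/16$, so $M\le C(1+\sigma/\epsilon)$. There are at most $CJ/w^2$ calls to Proposition 4.2. Give each the failure probability $\delta w^2/(3CJ)$. Each call then uses at most $dJ\delta^{-1}w^{-CM}$ samples.

There are at most $Jw^{-C}\log(2J/\delta)$ tests. Each averages the bounded statistic $f_{s,0}(\tilde y)$. By Hoeffding's inequality, $w^{-CM}\log(2J/\delta)$ samples per test make all tests accurate except with probability $\delta/3$.

Adding these costs gives the stated $n$, and the failure probabilities sum to at most $\delta$. Every step takes time $\operatorname{poly}(n)$. ∎

## C Proof for Parameter Recovery (Theorem 4.3)

Suppose Theorem 4.1 is run with an accuracy $\epsilon_0<\Delta/2$. Part (ii) gives $|S|\le m$. By part (i), each $\theta_j^*$ is within $\epsilon_0$ of a point of $S$, and no point serves two components. Thus $S=\{\xi_1,\dots,\xi_m\}$ with $\|\xi_j-\theta_j^*\|\le\epsilon_0$. Note also that $m\le1/w$. In both cases below, this step is given failure probability $\delta/2$.

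**Noiseless case.** Let $N=\lceil C(d+\log(1/(w\delta)))/w\rceil$ and $\epsilon_0=\delta w\Delta/(8N)$. Run one EM iteration from $S$ on $N$ fresh samples.

For vectors with $\|b\|<\|a\|$,
$$\mathbb P\big(|\langle a,x\rangle|\le|\langle b,x\rangle|\big)=\frac{\angle(a+b,a-b)}\pi\le\frac2\pi\arcsin\frac{\|b\|}{\|a\|}\le\frac{\|b\|}{\|a\|}.$$
Apply this with $a=\theta_j^*-\xi_i$ and $b=\theta_j^*-\xi_j$. Each sample is mislabeled with probability at most $2m\epsilon_0/\Delta$, so all labels are correct except with probability $\delta/4$.

By Chernoff's bound, every component receives at least $d$ samples except with probability $\delta/4$. Least squares then returns each $\theta_j^*$ almost surely.

**Noisy case.** Take $\epsilon_0=\rho=\min\{\sigma,\Delta/20\}$, so that $M\le C(1+1/\eta)$. Rescale so that $\rho=1$. The truth lies in
$$\Theta=\prod_j\big([w,1]\times B(\xi_j,1)\big).$$
We measure distance in $\Theta$ by the largest difference in any weight or regressor. Let $s=\lceil C\log(1/w)\rceil$ and $W(v)=F(v)^s\,(1,v)\in\mathbb R^{1+d}$. Define
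$$\Lambda_j=\sum_i\pi_i^*W(\theta_i^*-\xi_j),\qquad \Lambda_j^\times(\pi,\theta)=\sum_{i\ne j}\pi_iW(\theta_i-\xi_j).$$

*Estimation.* Use Identity 3.2 with tensor orders $0$ and $1$. By Markov's inequality, $d\,w^{-CM}/(\delta\epsilon_1^2)$ samples give estimates with $\|\hat\Lambda_j-\Lambda_j\|\le\epsilon_1$ for all $j$, except with probability $\delta/2$.

*Cross terms.* On $\Theta$ we have $\|\theta_i-\xi_j\|\ge17$ for $i\ne j$. For $\|v\|\ge17$, Fact 3.1 bounds both $\|W(v)\|$ and $\|\nabla W(v)\|$ by $5s\|v\|^{3-2s}$. So $\Lambda_j^\times$ is Lipschitz on $\Theta$ with constant $Cs\,w^{-1}289^{-s}$.

*Inverting the main term.* Define $\Gamma_j(A,b)$ for $(A,b)\in\mathbb R^{1+d}$ as follows.

1. Clip $A$ to $[w2^{-s},1]$ and project $b$ onto the unit ball.
2. Let $v$ be the projection of $b/A$ onto the unit ball.
3. Return the weight $A/F(v)^s$, clipped to $[w,1]$, and the regressor $\xi_j+v$.

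By Fact 3.1, $\Gamma_j$ is Lipschitz with constant $Cs\,8^sw^{-2}$. It satisfies $\Gamma_j(\pi_jW(\theta_j-\xi_j))=(\pi_j,\theta_j)$ on $\Theta$.

*Iteration.* From any point of $\Theta$, update all $j$ simultaneously by
$$(\pi_j,\theta_j)\leftarrow\Gamma_j\big(\hat\Lambda_j-\Lambda_j^\times(\pi,\theta)\big).$$
If $\hat\Lambda_j$ were replaced by $\Lambda_j$, the truth would be a fixed point. Our choice of $s$ makes the product of the two Lipschitz constants at most $1/2$. The distance $e_t$ to the truth therefore satisfies
$$e_{t+1}\le e_t/2+w^{-C}\epsilon_1,\qquad e_0\le2 .$$
With $\epsilon_1=\epsilon w^C/4$, we have $e_t\le\epsilon$ after $\lceil\log_2(4/\epsilon)\rceil$ steps. Undoing the scaling bounds the regressor error by $\epsilon\rho\le\epsilon\sigma$. ∎

## D Proof for Density Estimation (Theorem 4.4)

Rescale so that $\sigma=1$. Put
$$\alpha=\frac{\epsilon^2}{50\sqrt k},\qquad w=\frac\alpha k,\qquad L=\lceil\log_2(1/\alpha)\rceil .$$
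Let $\mathcal H=L^2(\mathcal N(0,I_d)\otimes dy)$, and let $\phi_b$ be the $\mathcal N(0,b)$ density. We construct a dictionary of polynomial size that approximates $p$ in $\mathcal H$, and fit it by least squares. Each of the first four steps is given failure probability $\delta/4$.

**Step 1: Anchors.** Theorem 4.1 with accuracy $1/2$ gives a set $S$ with $|S|\le k$. Each component of weight at least $w$ has the form $\xi+v$ with $\xi\in S$ and $\|v\|\le1/2$. The remaining components have total weight at most $\alpha$, so they contribute at most $\alpha$ to $p$ in $\mathcal H$.

**Step 2: Subspaces.** At each anchor, apply Proposition 4.2 with $\rho=1$, so that $M=M_0$. For $v$ as in Step 1, the first bound of that proposition gives
$$\sqrt w\,\|(I-\Pi_s)\psi(v)^{\otimes s}\|\le2s\zeta .$$
Since $F(v)\ge1/2$, a polynomially large $K$ ensures $\|(I-\Pi_s)v^{\otimes s}\|\le\alpha/L$ for $1\le s\le L$. Set $\Phi_0=\Pi_0=1$.

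**Step 3: Dictionary.** The normalized Hermite tensor $h_s(x)=\mathbb E_{x'}(x+\mathrm ix')^{\otimes s}/\sqrt{s!}$ satisfies $\mathbb E\langle A,h_s(x)\rangle^2\le\|A\|^2$. The Hermite expansion in $x$, for fixed $t$, reads
$$\phi_1(t-\langle v,x\rangle)=\sum_{s\ge0}\langle v^{\otimes s},h_s(x)\rangle\,\chi_{s,\|v\|^2}(t),\qquad \chi_{s,b}:=\frac{(-1)^s\phi_{1+b}^{(s)}}{\sqrt{s!}} .$$
The Fourier transform of $\chi_{s,b}$ has modulus $|\kappa|^se^{-(1+b)\kappa^2/2}/\sqrt{s!}$ at frequency $\kappa$. Plancherel's theorem and Fourier inversion give, for $b\ge0$,
$$\|\chi_{s,b}\|_2\le1,\qquad \|\partial_b\chi_{s,b}\|_2\le s+2,\qquad \|\chi_{s,b}\|_\infty\le1 .$$
We substitute $t=y-\langle\xi,x\rangle$, a change of variables that preserves norms in $\mathcal H$.

To make the features computable, draw $x_1',\dots,x_N'\sim\mathcal N(0,I_d)$ once and set
$$\tilde h_{\xi,s}(x)=\frac1{N\sqrt{s!}}\sum_{l=1}^N\operatorname{Re}\Phi_s(x+\mathrm ix_l')^{\otimes s}.$$
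By the Wick bound in A.2, its mean squared distance from $\Phi_sh_s(x)$ is at most $K2^s/N$. For polynomially large $N$, Markov's inequality gives $\mathbb E_x\|\tilde h_{\xi,s}-\Phi_sh_s\|^2\le\alpha^2$ for all $\xi$ and all $s\le L$.

The dictionary consists of the functions
$$D_\iota(x,y)=(\tilde h_{\xi,s}(x))_a\;\chi_{s,b}(y-\langle\xi,x\rangle),$$
where $\xi\in S$, $s\le L$, $a$ is a coordinate, and $b\in\alpha\mathbb Z\cap[0,1]$. We modify the expansion of each heavy component in four successive steps.

| Modification | Error in $\mathcal H$ |
|---|---|
| Drop the terms $s>L$ | $\sum_{s>L}2^{-s}\le\alpha$ |
| Round $\lVert v\rVert^2$ to the grid | $\alpha\sum_s(s+2)2^{-s}\le6\alpha$ |
| Replace $v^{\otimes s}$ by $\Pi_sv^{\otimes s}$ | $L\cdot\alpha/L=\alpha$ |
| Replace $\Phi_sh_s$ by $\tilde h_{\xi,s}$ | $\alpha\sum_s2^{-s}\le2\alpha$ |

Average over the components and add the error from Step 1. This gives a coefficient vector $\lambda$ with $\|\lambda\|\le2$ and $\|\sum_\iota\lambda_\iota D_\iota-p\|_{\mathcal H}\le11\alpha$.

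**Step 4: Least squares.** For every $\lambda$,
$$\Big\|\sum_\iota\lambda_\iota D_\iota-p\Big\|_{\mathcal H}^2-\|p\|_{\mathcal H}^2=\sum_{\iota,\iota'}\lambda_\iota\lambda_{\iota'}\,\mathbb E_x\!\int D_\iota D_{\iota'}\,dy-2\sum_\iota\lambda_\iota\,\mathbb ED_\iota(x,y).$$
Each coordinate of $\tilde h_{\xi,s}$ is a polynomial of degree at most $L$ with $L^2$ norm at most $2$. By Gaussian hypercontractivity, its $L^4$ norm is at most $2\cdot3^{L/2}$. The integral of two $\chi$ factors is an explicit multiple of a derivative of a Gaussian density, and has modulus at most $1$.

Thus both expectations on the right are means of computable variables with polynomial variance. Polynomially many fresh samples determine the quadratic to within $\alpha^2$, uniformly on $\|\lambda\|\le2$. The empirical quadratic is convex. Minimizing it over this ball to accuracy $\alpha^2$ gives $\tilde p$ with
$$\|\tilde p-p\|_{\mathcal H}\le\sqrt{121+3}\;\alpha\le12\alpha .$$

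**Step 5: From $L^2$ to $L^1$.** Let $\mathcal A=\{(x,y):\min_{\xi\in S}|y-\langle\xi,x\rangle|\le2/\sqrt\epsilon\}$, and set $\hat p=\max\{\tilde p,0\}\mathbf 1_{\mathcal A}$.

The set $\mathcal A$ has measure at most $4k/\sqrt\epsilon$. For a heavy component, the residual at its anchor has variance at most $5/4$. By Chebyshev's inequality, the mass of $p$ outside $\mathcal A$ is at most $\alpha+\epsilon/3$. Cauchy–Schwarz now gives
$$\mathbb E_x\int|\hat p-p|\,dy\le12\alpha\,(4k/\sqrt\epsilon)^{1/2}+\alpha+\epsilon/3\le\epsilon .\qquad∎$$

## E Proof for the Lower Bound (Theorem 4.5)

Take $\sigma=1$. Let $q=\lfloor1/(2\eta)\rfloor\ge12$ and $L=(\lfloor q/3\rfloor-1)d\ge qd/6$. By comparing volumes, $B(0,1/2)$ contains $k=q^d$ points at mutual distance at least $\eta$.

The polynomials of degree at most $L$ form a space of dimension
$$\binom{L+d}{d}\le\Big(\frac{e(L+d)}d\Big)^d\le(eq/3)^d<k .$$
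So some signed measure $\nu$ on these points, with absolute masses summing to $1$, integrates all such polynomials to zero. Its positive and negative parts $\nu^\pm$ each have mass $1/2$. After changing the sign of $\nu$ if necessary, some point $\theta_0$ has $\nu(\{\theta_0\})\ge1/k$.

Let $\nu_0$ be uniform on the other $k-1$ points, and put $\mu_\pm=\nu^\pm+\nu_0/2$. These measures have $k$ and $k-1$ atoms, all of weight at least $1/(2k)$.

Let $p_\pm$ be the corresponding conditional densities. Expand
$$\phi_1(y-t)=\phi_1(y)\sum_{j\ge0}\mathrm{He}_j(y)\,t^j/j!$$
at $t=\langle\theta,x\rangle$ and integrate against $\nu$. The terms with $j\le L$ vanish. For a standard normal $Z$, both $\mathbb E|\mathrm{He}_j(Z)|$ and $\mathbb E|Z|^j$ are at most $\sqrt{j!}$. Since $\|\theta\|\le1/2$,
$$\mathbb E_x\int|p_+-p_-|\,dy\le\sum_{j>L}2^{-j}=2^{-L}.$$

The laws of $n$ samples are therefore within total variation distance $n2^{-L-1}$. A test with both errors at most $1/3$ requires this distance to be at least $1/3$. Hence
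$$n\ge2^{L-1}\ge2^{qd/12}=k^{q/(12\log_2q)}\ge k^{1/(C\eta\log(1/\eta))}.\qquad∎$$
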